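\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\HM}{\textsf{HaPPY-Mine}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Selfish Mining against a Hashrate Peg}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A hashrate-pegged reward, such as \HM{} of Kiffer and Rajaraman, pays less
per block when the network has more hashrate. A protocol cannot observe
hashrate, however. Its natural estimate is the difficulty, and a miner who
orphans blocks lowers this estimate and so raises the reward. We ask which
equilibria of a pegged reward survive block withholding.

We allow every withholding strategy in the Eyal--Sirer race with
tie-breaking parameter $\gamma<1$, fixed hashrates and a slowly adjusting
difficulty. Suppose the reward decays with exponent $\delta$ and the
difficulty is an exponential moving average. For $\gamma\ge0.293$, we prove
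that a minority miner gains from withholding exactly when its share exceeds
$(1-\gamma)/(3+\delta-2\gamma)$. For smaller $\gamma$ this formula has
relative error at most $(2+\delta)^{-3}$. With Bitcoin-style epochs the same
holds for $\delta\le3/2$, while for $\delta\ge2$ the threshold lies strictly
below the formula. We also prove a limit for every continuous reward
function: outside a countable set of hashrates, at which the function is not
differentiable, an equilibrium survives only if the costs of all
participants are within a factor $1/\gamma$. With the moving average and
$\gamma\ge0.293$, \HM{} approaches this limit as $\delta$ grows, and escapes
it at its kink.
\end{abstract}

\section{Introduction}
Proof-of-work miners pay different prices for power and hardware, and under
a fixed block reward modest differences in cost produce a concentrated
market~\cite{AW}. Kiffer and Rajaraman~\cite{KR} proposed to counter this by
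pegging the reward to the total hashrate $H$. Their function \HM{} pays
$\min(1,(Q/H)^\delta)$ per block. A large miner who expands then depresses
its own income, so it holds back and leaves room for miners with higher
costs.

One reason to want small miners is selfish mining. A miner with a large
enough share gains by withholding blocks and releasing them so as to orphan
the blocks of others~\cite{ES}. If it wins half of all ties, any share above
$25\%$ suffices. It is tempting to conclude that a peg which brings every
share below $25\%$ has removed this danger.

But the peg needs a measurement of $H$. The analysis in~\cite{KR} takes $H$
as given. In Nakamoto consensus the available measurement is the difficulty,
which reflects only the work that reaches the main chain. An orphaned block
therefore looks like lost hashrate, and the peg responds by paying more. The
peg makes miners smaller, and it also pays them for creating orphans. Which
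of its equilibria survive once miners can withhold blocks, and could a
different peg do better?

\subsection{Main contributions}
We answer both questions in the model of Section~\ref{sec:background}. There
is no network delay, hashrates are fixed once bought, the difficulty moves
slowly compared with block races, and a withheld block attracts a fraction
$\gamma<1$ of the honest miners in a tie.
\begin{enumerate}
\item We find the cheapest way to create orphans. Under any strategy, an
attacker with share $\alpha<1/2$ owns at least a fraction
$(1-\gamma)(1-2\alpha)$ of all orphans in the long run, provided
$\gamma\ge\alpha^2/((1-\alpha)(1-2\alpha))$. This fraction is attained. A
slightly weaker bound holds for every $\gamma$
(Proposition~\ref{prop:orphans}).

\item For a moving-average difficulty, $H>Q$ and
$\gamma\ge1-1/\sqrt2\approx0.293$, we show that the withholding threshold of
\HM{} is exactly
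\[
\alpha_\delta=\frac{1-\gamma}{3+\delta-2\gamma}.
\]
For smaller $\gamma$ it lies between $(1-(2+\delta)^{-3})\alpha_\delta$ and
$\alpha_\delta$ (Theorem~\ref{thm:main}). At $\gamma=1/2$ and $\delta=1$ the
familiar $1/4$ becomes $1/6$. In the exact range of $\gamma$ we characterize
the costs for which an equilibrium survives (Corollary~\ref{cor:eq}).

\item For every continuous reward function, and outside a countable set of
hashrates where it is not differentiable, we show that an equilibrium
survives only if each participant with share $s$ has a profit margin of at
most $(1-\gamma)(1-2s)$ (Theorem~\ref{thm:all}). In particular, at
$\gamma=1/2$ no smooth peg can safely admit a miner whose cost is twice that
of another participant.

\item We show that the way hashrate is measured matters. Under Bitcoin-style
epochs the bounds of item~2 persist for $\delta\le3/2$. For $\delta\ge2$ an
attack in alternate epochs pays below $\alpha_\delta$. For fixed $H>Q$ and
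$\delta\to\infty$ the threshold is asymptotic to $\ln(2-\gamma)/\delta$
rather than $(1-\gamma)/\delta$ (Theorem~\ref{thm:epoch}).
\end{enumerate}

\noindent\textbf{Outline of the paper.}
Section~\ref{sec:background} recalls the equilibria of~\cite{KR} and sets up
the model. Section~\ref{sec:attack} analyzes a simple attack, and
Section~\ref{sec:analysis} gives examples and then bounds all attacks.
Section~\ref{sec:impact} varies the reward function and the difficulty rule.
Sections~\ref{sec:discussion} and~\ref{sec:related} cover design consequences
and related work.

\section{Background}\label{sec:background}
Miners first buy hashrate, as in~\cite{AW,KR}. One of them may then withhold
blocks while the others follow the protocol, as in~\cite{ES,SSZ}.

\smallskip
\noindent\textbf{Equilibria of a pegged reward.}
There are $m\ge2$ miners with costs $0<c_1\le\dots\le c_m$. A \emph{reward
function} is a continuous map $r:(0,\infty)\to(0,\infty)$, and
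$p(H)=r(H)/H$ is the revenue per unit of hashrate. Miner $i$ buys hashrate
$q_i\ge0$ and has utility $U_i(q)=q_i(p(H)-c_i)$, where $H=\sum_jq_j$. It
\emph{participates} if $q_i>0$. Its \emph{share} and \emph{margin} are
\[
s_i=q_i/H\qquad\text{and}\qquad\mu_i=\max(1-c_i/p(H),0).
\]
\HM{} is the function $r(H)=\min(1,(Q/H)^\delta)$ with $Q>0$ and
$\delta\ge0$. The case $\delta=0$ is the \emph{static} reward.

Let $X(c)=\sum_i\max(1-c_i/c,0)$. Define $c^*$ and $c^\dagger$ by $X(c^*)=1$
and $X(c^\dagger)=1+\delta$, with $c^\dagger=\infty$ if $m\le1+\delta$. The
pure Nash equilibria of \HM{} are as follows
\cite[Theorem~1 and the proof of Proposition~3]{KR}.
\begin{itemize}
\item[(a)] If $c^*>1/Q$, the equilibrium is unique, with $H<Q$, $p(H)=c^*$
and $s_i=\mu_i$.
\item[(b)] If $c^*\le1/Q\le c^\dagger$, the equilibria are the profiles with
$H=Q$ and $\mu_i/(1+\delta)\le s_i\le\mu_i$ for all $i$, and at least one
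exists.
\item[(c)] If $c^\dagger<1/Q$, the equilibrium is unique, with $H>Q$,
$p(H)=c^\dagger$ and $s_i=\mu_i/(1+\delta)$.
\end{itemize}

\noindent\textbf{The block race.}
The attacker has share $\alpha\in(0,1/2)$. We put $\beta=1-\alpha$ and fix
$\gamma\in[0,1)$. In each step the attacker chooses any existing block. With
probability $\alpha$, independently of the past, it finds a private child of
that block. Otherwise the honest miners find a block and publish it. After
each step the attacker may publish any private blocks together with their
ancestors. It may randomize, use the whole history, and keep any number of
branches.

The \emph{public height} is the greatest height of a published block. The
\emph{main chain} ends at the first block published at that height. Honest
miners extend this block, with one exception. The attacker may \emph{answer}
a new honest block by immediately publishing a block of the same height that
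it found earlier. Then, while the public height is unchanged, the next
honest block extends the answer with probability $\gamma$.

After $n$ steps, call the blocks outside the main chain \emph{orphans},
whether published or not. Let $W_n$ be their number, and let $V_n$ be the
number that belong to the attacker. Let $\F$ be the closed convex hull of
the limit points of $(\E V_n/n,\E W_n/n)$ over all strategies. Every honest
block raises the public height by one, so $0\le v\le w\le\alpha$ for all
$(v,w)\in\F$.

\smallskip
\noindent\textbf{Measuring the hashrate.}
The unit of time is the target block interval. The difficulty $D$ is the
expected number of hashes per block, and a main-chain block pays $r(D)$.
Under honest mining $D=H$, which recovers the game above.

We model a slowly moving difficulty by representing the block race through
its long-run rates. The attacker chooses a \emph{schedule}, a piecewise
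constant map $t\mapsto(v(t),w(t))\in\F$. Blocks are found at rate $H/D$, so
the main chain grows at rate $(1-w)H/D$ and the attacker earns at rate
\begin{equation}\label{eq:revenue}
(\alpha-v)\,H\,p(D).
\end{equation}
The difficulty starts at $D(0)=H$. We study two rules for updating it.
\begin{itemize}
\item The \emph{moving average} sets $\tau D'=(1-w)H-D$ for a constant
$\tau>0$. Equivalently, $\tau\ln D$ changes at the rate by which the chain
gains on its timetable. This is the continuous form of exponential rules
such as ASERT in Bitcoin Cash.
\item The \emph{epoch rule} of Bitcoin holds $D$ fixed for $B$ main-chain
blocks, and then multiplies it by $B$ over the time they took.
\end{itemize}
Both are \emph{consistent}, meaning that $D(t)\to(1-w)H$ under every
constant schedule.

The attacker's cost does not depend on its schedule. A schedule is therefore
\emph{profitable} if the limit superior of the time average
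of~\eqref{eq:revenue} exceeds $\alpha r(H)$. The \emph{threshold} is the
infimum of the shares that have a profitable schedule. An equilibrium is
\emph{withholding-proof} if every share is below $1/2$ and no participant
has a profitable schedule.

\section{Withholding under a Pegged Reward}\label{sec:attack}
We start with the strategy of Eyal and Sirer, used only part of the time.
Throughout the paper,
\[
\lambda=(1-\gamma)(1-2\alpha)\qquad\text{and}\qquad\rho=\alpha/\beta .
\]

\begin{proposition}[Diluted selfish mining]\label{prop:attack}
If $0\le w\le\alpha/(1+2\alpha)$, then $(\lambda w,w)\in\F$.
\end{proposition}
\begin{proof}
A cycle starts with everyone mining on the same tip. If the attacker finds
the first block, it withholds it with probability $\theta$. In every other
case the block is published and the cycle ends.

Suppose a block is withheld. With probability $\beta$ the next block is
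honest. The attacker answers it and mines on the answer, and the following
block is published and ends the cycle. There is one orphan, which is the
attacker's with probability $\beta(1-\gamma)$. With probability $\alpha$ the
attacker instead gets two blocks ahead. It then mines privately until it is
only one ahead, and publishes everything. This takes $1/(\beta-\alpha)$
further steps in expectation and orphans $\beta/(\beta-\alpha)$ honest
blocks.

So a withheld first block leads in expectation to
\[
\kappa=\beta+\frac{\alpha\beta}{\beta-\alpha}=\frac{\beta^2}{\beta-\alpha}\ge1
\]
orphans, of which $\beta^2(1-\gamma)=\lambda\kappa$ are the attacker's. It
adds $2\beta+\alpha+\alpha/(\beta-\alpha)=2\kappa$ steps to the cycle. By
the renewal-reward theorem, $w=\theta\alpha\kappa/(1+2\theta\alpha\kappa)$
and $v=\lambda w$. Now let $\theta$ range over $[0,1]$. \qed
\end{proof}

Take \HM{} with $H>Q$, a consistent rule, and $w$ small enough that
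$(1-w)H\ge Q$. By~\eqref{eq:revenue}, the long-run revenue of this attack is
\begin{equation}\label{eq:steady}
r(H)\,\frac{\alpha-\lambda w}{(1-w)^{1+\delta}} .
\end{equation}

\noindent\textbf{Case $\delta=0$.}
The attack pays if and only if $\alpha>\lambda$. This is the condition
$\alpha>\alpha_0=(1-\gamma)/(3-2\gamma)$ of~\cite{ES}. The attacker gains by
owning more than its share of the main chain.

\smallskip
\noindent\textbf{General $\delta$.}
The derivative of~\eqref{eq:steady} at $w=0$ has the sign of
$(1+\delta)\alpha-\lambda$, and
\begin{equation}\label{eq:equiv}
(1+\delta)\alpha>\lambda\iff\alpha>\alpha_\delta .
\end{equation}
So every share above $\alpha_\delta$ has a profitable schedule. For
$\alpha_\delta<\alpha<\alpha_0$ the attacker owns \emph{less} than its share
of the main chain, and gains because each block pays more.

\section{Withholding-Proof Equilibria of \HM}\label{sec:analysis}
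The peg lowers both the threshold and the largest share. Either effect can
dominate.

\subsection{Examples}
Let $\gamma=1/2$, so that $\alpha_\delta=1/(4+2\delta)$, and use the moving
average. The claims of safety below follow from Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Example 1: equal costs.}
Five identical miners each hold $1/5$ under the static reward, which is
withholding-proof. With $\delta=1$ and $H>Q$ they still hold $1/5$, and each
has a profitable attack.

\smallskip
\noindent\textbf{Example 2: one cheap miner.}
Let one miner have cost $0.7$ and a hundred have cost $1$. Under the static
reward $s_1\approx0.305>1/4$. With $\delta=1$ and $Q=1/2$ we get
$c^\dagger=100.7/99$ and $s_1\approx0.156<1/6$. Here the peg makes the
equilibrium withholding-proof.

\smallskip
\noindent\textbf{Example 3: $c_i=i/(i+1)$.}
For these costs, $m\ge25$ and $\delta=Q=1$, the peg raises the number of
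participants from $7$ to $25$~\cite{KR}. We have $c^\dagger\approx0.963$ and
$s_1\approx0.240$. This passes the usual test of $1/4$ but is well above
$1/6$. Section~\ref{sec:impact} shows that no differentiable reward function
has a withholding-proof equilibrium for these costs.

\subsection{General analysis}
We first bound the attacker's fraction of the orphans over all strategies.
We then show that varying the attack over time cannot beat the resulting
steady-state bound under the moving average. The theorem and its corollaries
follow.

\begin{proposition}[The attacker's fraction of orphans]\label{prop:orphans}
Every $(v,w)\in\F$ satisfies $v\ge(1-\rho^3)\lambda w$. If
\begin{equation}\label{eq:cond}
\gamma\ge\frac{\alpha^2}{(1-\alpha)(1-2\alpha)},
\end{equation}
then every $(v,w)\in\F$ satisfies $v\ge\lambda w$.
\end{proposition}
\begin{proof}
Fix a strategy and a horizon $n$. The \emph{lead} before a step is the
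greatest height of any block minus the public height. An attacker block is
\emph{early} if its height exceeds the public height when it is found, and
\emph{late} otherwise. There is at most one honest block at each height.

\smallskip
\noindent\emph{Step 1: counting orphans.}
Let $K$ be the number of honest blocks found at a positive lead, and $M$ the
number of late blocks. Let $S$ be the number of early blocks that are not
the first block found at their height, and let $Z$ be the final lead. The
blocks that are not first at their height are exactly those counted by $K$,
$M$ and $S$. The main chain has one block at each height except the top $Z$.
Hence
\begin{equation}\label{eq:W}
W_n=K+M+S+Z .
\end{equation}

Call height $j$ \emph{lost} if an honest block of height $j$ is found at
lead exactly $1$, and the very next step produces an honest child of it. A
lost height is \emph{recovered} if the final main chain has an early block
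at that height. Let $\Lambda$ and $Y$ count the lost and the recovered
heights, and let $M'$ count the late blocks on the final main chain.

At any height with an early block, the first block found is early, and at
most one early block is on the main chain. The top $Z$ heights and the
$\Lambda-Y$ unrecovered lost heights are distinct. Each of them has an early
block, and none has one on the main chain. Adding the orphaned late blocks,
we get
\begin{equation}\label{eq:V}
V_n\ge S+Z+(\Lambda-Y)+(M-M') .
\end{equation}

\noindent\emph{Step 2: holding a lead causes losses.}
Let $N_k$ be the number of steps that start at lead $k$. The lead starts at
$0$. It rises only when the attacker finds a block, and then by at most one.
An honest block found at lead $k+1$ brings it to $k$ or below. So the honest
blocks found at lead $k+1$ are at most as many as the attacker blocks found
at lead $k$. Taking expectations gives $\beta\,\E N_{k+1}\le\alpha\,\E N_k$,
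and therefore
\[
\E K=\beta\sum_{k\ge1}\E N_k\le\frac{\beta}{1-\rho}\,\E N_1
=\frac{\beta^2}{1-2\alpha}\,\E N_1 .
\]
After an honest block is found at lead $1$, the attacker has no higher block
to publish. The next step thus produces an honest child of that block with
probability at least $\beta(1-\gamma)$. Discarding the last step, we obtain
\begin{equation}\label{eq:loss}
\E\Lambda\ge\beta^2(1-\gamma)(\E N_1-1)\ge\lambda\,\E K-1 .
\end{equation}

\noindent\emph{Step 3: recovery needs late blocks.}
A \emph{run} is a maximal sequence of consecutive late blocks on the final
main chain. A late block is never the first published at its height, and is
never an answer. So it is not the tip of the main chain, and honest miners
never extend it. Every run is therefore followed on the main chain by an
early block, which we call its \emph{cap}.

Suppose height $j$ is recovered. The honest block at height $j+1$ was the
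first block found at that height, so all attacker blocks there are late.
That honest block is off the main chain, because its parent is. Thus a run
starts at height $j+1$. It follows that $Y$ is at most the number of runs.

Now consider the last block of a run. The step after it was found must have
gone to the attacker. Otherwise the public height would have reached the
height of the cap before the cap was found, and the cap would be late. Each
late block is followed by an attacker step with probability $\alpha$, so
\begin{equation}\label{eq:Y1}
\E Y\le\alpha\,\E M .
\end{equation}

\noindent\emph{Step 4: catching up is unlikely.}
Say that \emph{surplus $d$ occurs after step $t$} if, for some $t'>t$, the
attacker finds at least $d$ more blocks than the honest miners in steps
$t+1,\dots,t'$. By the gambler's ruin formula, this has probability at most
$\rho^d$ given the history up to step $t$.

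Suppose the public height is at least $x$ just after step $t$, and a cap of
height $y$ is found at step $t'>t$. Since the cap is early, at most $y-x-1$
honest blocks are found in steps $t+1,\dots,t'$. We use this twice.

First, let a late block of height $x$ be found at step $t$ and end up in a
run whose cap has height $y$. The attacker finds the main-chain blocks of
heights $x+1,\dots,y$ in steps $t+1,\dots,t'$. So surplus $1$ occurs after
step $t$.

Second, let height $j$ become lost at step $t$ and end up recovered. Put
$x=j+1$ and take the run that starts there. The attacker has no block of
height $x$ at step $t$, so it finds the main-chain blocks of heights
$x,\dots,y$ in steps $t+1,\dots,t'$. So surplus $2$ occurs after step $t$.

Summing over $t$ in each case gives
\begin{equation}\label{eq:Y2}
\E M'\le\rho\,\E M\qquad\text{and}\qquad\E Y\le\rho^2\,\E\Lambda .
\end{equation}

\noindent\emph{Step 5: combining the bounds.}
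From \eqref{eq:V}--\eqref{eq:Y2},
\[
\E V_n\ge\E S+\E Z+\lambda\,\E K+(1-\rho-\alpha)\,\E M-1 .
\]
Condition~\eqref{eq:cond} says exactly that $1-\rho-\alpha\ge\lambda$. Under
it, \eqref{eq:W} gives $\E V_n\ge\lambda\,\E W_n-1$.

For arbitrary $\gamma$, average the two bounds on $\E Y$ to get
$\E Y\le\rho^3\,\E\Lambda+(1-\rho)\alpha\,\E M$. The coefficient of $\E K$
becomes $(1-\rho^3)\lambda$, and that of $\E M$ becomes
$(1-\rho)(1-\alpha)=1-2\alpha\ge\lambda$. Hence
$\E V_n\ge(1-\rho^3)\lambda\,\E W_n-1$. In both cases, divide by $n$ and
pass to limits and convex combinations. \qed
\end{proof}

\begin{lemma}[Revenue under the moving average]\label{lem:ma}
Let $r$ be any reward function, and suppose that $v\ge\ell w$ on $\F$ for
some $\ell\ge0$. Under the moving average, the attacker's average revenue
over any interval $[0,T]$ is at most
\[
\max_{0\le x\le\alpha}\ (\alpha-\ell x)\,H\,p((1-x)H).
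\]
\end{lemma}
\begin{proof}
Put $x(t)=1-D(t)/H$. Then $x(0)=0$ and $w=x+\tau x'$, so $x$ stays in
$[0,\alpha]$. The rate~\eqref{eq:revenue} is at most
\[
(\alpha-\ell x)Hp((1-x)H)-\ell\tau H\,x'\,p((1-x)H).
\]
The subtracted term integrates to
$\ell\tau H\int_0^{x(T)}p((1-\xi)H)\,d\xi\ge0$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Consider \HM{} at total hashrate $H>Q$ and an attacker with share
$\alpha<1/2$. Let $\alpha_\delta=(1-\gamma)/(3+\delta-2\gamma)$.
\begin{itemize}
\item[(a)] If $\alpha>\alpha_\delta$, there is a profitable schedule under
every consistent rule.
\item[(b)] If $\alpha\le(1-(2+\delta)^{-3})\alpha_\delta$, there is none
under the moving average.
\item[(c)] If $\alpha\le\alpha_\delta$ and
$\gamma(1+\delta)(2+\delta-\gamma)\ge(1-\gamma)^2$, there is none under the
moving average.
\end{itemize}
The condition on $\gamma$ in (c) holds if $\gamma\ge1-1/\sqrt2$, and also if
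$\gamma\ge(1+\delta)^{-2}$. For $H\le Q$ all statements hold with $\delta$
replaced by $0$.
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:steady} and~\eqref{eq:equiv}. For (b) and
(c) we show that
\begin{equation}\label{eq:key}
v\ge(1+\delta)\alpha w\qquad\text{for all }(v,w)\in\F .
\end{equation}
In both parts $\alpha\le\alpha_\delta$, so
$\lambda\ge(1+\delta)\alpha_\delta$ and
\[
\rho\le\frac{1-\gamma}{2+\delta-\gamma}\le\frac1{2+\delta},\qquad
\frac{\alpha}{1-2\alpha}\le\frac{1-\gamma}{1+\delta}.
\]
In (b) these give $(1-\rho^3)\lambda\ge(1+\delta)\alpha$. In (c) they
give~\eqref{eq:cond} and $\lambda\ge(1+\delta)\alpha$. Either way
Proposition~\ref{prop:orphans} yields~\eqref{eq:key}.

Apply Lemma~\ref{lem:ma} with $\ell=(1+\delta)\alpha$. By Bernoulli's
inequality, $\alpha-\ell x\le\alpha(1-x)^{1+\delta}$. Also
$Hp((1-x)H)\le r(H)(1-x)^{-1-\delta}$. So the average revenue is at most
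$\alpha r(H)$.

The left side of the condition in (c) is at least
$\gamma(2-\gamma)=1-(1-\gamma)^2$ and at least $\gamma(1+\delta)^2$. This
gives the two sufficient conditions. Finally, if $H\le Q$, the limiting
revenue in (a) and the bound of Lemma~\ref{lem:ma} involve $r$ only on
$(0,H]$, where it equals the static reward. \qed
\end{proof}

The next corollary identifies the equilibria that survive. The one after it
finds the best attack for shares that are safe without the peg.

\begin{corollary}\label{cor:eq}
Let $\gamma\ge1-1/\sqrt2$ and use the moving average. In the three cases of
Section~\ref{sec:background}, \HM{} has a withholding-proof equilibrium if
and only if, respectively,
\begin{itemize}
\item[(a)] $1-c_1/c^*\le\alpha_0$;
\item[(b)] $\mu_1\le(1+\delta)\alpha_0$ and
$\sum_i\min(\mu_i,\alpha_0)\ge1$, where $\mu_i=\max(1-c_iQ,0)$;
\item[(c)] $1-c_1/c^\dagger\le(1+\delta)\alpha_\delta$.
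\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, an equilibrium is withholding-proof exactly when
its largest share is at most $\alpha_0$ if $H\le Q$, or at most
$\alpha_\delta$ if $H>Q$. This gives (a) and (c). In (b) we need shares that
sum to $1$ with $\mu_i/(1+\delta)\le s_i\le\min(\mu_i,\alpha_0)$. The lower
bounds sum to at most $1$, since an equilibrium exists. The stated
conditions say that all the intervals are nonempty and that the upper bounds
sum to at least $1$. \qed
\end{proof}

\begin{corollary}\label{cor:best}
Let $\gamma\ge1-1/\sqrt2$, $H>Q$ and $\alpha_\delta<\alpha\le\alpha_0$, and
use the moving average. Put
\[
w^*=\min\Big(\frac{(1+\delta)\alpha-\lambda}{\delta\lambda},\ 1-\frac QH\Big).
\]
If $w^*\le\alpha/(1+2\alpha)$, then diluted selfish mining at the constant
rate $w^*$ maximizes long-run revenue over all schedules. It raises the
total revenue of the other miners by at least the same factor as the
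attacker's.
\end{corollary}
\begin{proof}
Condition~\eqref{eq:cond} holds because $\alpha\le\alpha_0$, so
Lemma~\ref{lem:ma} applies with $\ell=\lambda$. For $x<1-Q/H$, the
derivative of the function maximized there has the sign of
$(1+\delta)\alpha-\lambda-\delta\lambda x$. For larger $x$ it has the sign
of $\alpha-\lambda\le0$. The maximum is thus at $w^*$, and
Proposition~\ref{prop:attack} attains it. The attacker's fraction of the
main chain is $(\alpha-\lambda w^*)/(1-w^*)\le\alpha$, which gives the last
claim. \qed
\end{proof}

In Example~3 the best attack orphans about $1.9\%$ of all blocks, just
enough to bring the difficulty down to $Q$. The attacker's revenue rises by
about $1.8\%$ and that of the others by about $2.0\%$. Additional issuance
pays for both.

\section{Impact of the Reward Function and the Difficulty Rule}
\label{sec:impact}
So far the reward has been a power law and the difficulty a moving average.
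We now vary each in turn.

\smallskip
\noindent\textbf{Other reward functions.}
A miner with a high margin refrains from expanding only if $p$ falls steeply
to the right of $H$. It refrains from withholding only if $p$ does not rise
steeply to the left of $H$. Both can hold only at a kink, and a function has
few kinks.

\begin{theorem}\label{thm:all}
For every reward function $r$ there is a countable set $E_r$, containing no
point at which $r$ is differentiable, with the following property. For any
costs, any $\gamma<1$ and any consistent rule, every withholding-proof
equilibrium with $H\notin E_r$ satisfies
\begin{equation}\label{eq:margin}
\mu_i\le(1-\gamma)(1-2s_i)
\end{equation}
for every participant $i$. Consequently $c_i>\gamma c_j$ for any two
participants, and
\[
\sum_ic_iq_i\ge\Big(\gamma+2(1-\gamma)\sum_is_i^2\Big)\,r(H).
\]
\end{theorem}
\begin{proof}
Let $E_r$ consist of the points that are strict local maximizers of
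$h\mapsto h^ap(h)$ for at least two rational exponents $a$. A strict local
maximizer is the unique maximizer on some interval with rational endpoints,
so $E_r$ is countable. At a point $H$ where $r$ is differentiable, only
$a=-Hp'(H)/p(H)$ can qualify, so $H\notin E_r$.

Take a withholding-proof equilibrium and a participant with share $s$ and
margin $\mu$. It could earn $0$ by leaving, so its cost is at most $p(H)$
and equals $(1-\mu)p(H)$. Suppose that $\mu>\lambda=(1-\gamma)(1-2s)$. The
miner does not gain by buying additional hashrate $xH$, so for all $x>0$,
\[
\frac{p((1+x)H)}{p(H)}\le1-\frac{\mu x}{s+x}.
\]
It does not gain from Proposition~\ref{prop:attack} with $w=x$ either, so
for small $x>0$,
\[
\frac{p((1-x)H)}{p(H)}\le\frac{s}{s-\lambda x}.
\]
Take any rational $a$ with $\lambda/s<a<\mu/s$. Multiplying by $(1+x)^a$ and
$(1-x)^a$ respectively turns the right sides into
\[
1-(\mu/s-a)x+O(x^2)\qquad\text{and}\qquad1-(a-\lambda/s)x+O(x^2).
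\]
So $H$ is a strict local maximizer of $h^ap(h)$ for all such $a$, and
$H\in E_r$. This proves~\eqref{eq:margin}.

For participants we now have
$\gamma+2(1-\gamma)s_i\le c_i/p(H)\le1$. This gives $c_i>\gamma c_j$.
Multiplying by $q_ip(H)=s_ir(H)$ and summing gives the last inequality. \qed
\end{proof}

The set $E_r$ does not change when $r$ is multiplied by a constant, as
happens when the coin changes in value. So consider withholding-proof
equilibria that vary continuously over a range of coin values. If each has
two participants with $c_i\le\gamma c_j$, their total hashrate stays in a
countable set and must be constant.

The theorem also settles Example~3, where $\gamma=1/2$. Suppose a
differentiable $r$ had a withholding-proof equilibrium for these costs. The
first-order conditions give $\mu_i=-s_iHp'(H)/p(H)$ for participants and
$c_i\ge p(H)$ for the rest. There are at least three participants, with
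distinct costs, so miner~$1$ participates and has the largest share.
By~\eqref{eq:margin}, $p(H)\le1/(1+2s_1)$. A participant $i$ has
$i/(i+1)\le p(H)$, so $i\le1/(2s_1)$. The shares then sum to at most $1/2$,
a contradiction.

\HM{} shows that the theorem is tight and that the exceptional set is
needed.

\begin{corollary}\label{cor:tight}
Consider \HM{} with the moving average and $\gamma\ge1-1/\sqrt2$.
\begin{itemize}
\item[(a)] Over all costs and all withholding-proof equilibria with $H>Q$,
the supremum of the ratio between two participants' costs is
$(3+\delta-2\gamma)/(2-\gamma+\gamma\delta)$. This tends to $1/\gamma$ as
$\delta\to\infty$.
\item[(b)] Take any $m\ge1/\alpha_0$ miners with any costs. If
$\delta\ge m-1$ and $Q\le(1-1/m)/c_m$, then $q_i=Q/m$ for all $i$ is a
withholding-proof equilibrium.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Participants have cost below $c^\dagger$, and
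Corollary~\ref{cor:eq} gives $c_1\ge(1-(1+\delta)\alpha_\delta)c^\dagger$.
The stated value is $1/(1-(1+\delta)\alpha_\delta)$, so it is an upper
bound. Conversely, fix $c\in(0,1/Q)$ and a large $n$. Give one miner cost
$c(1-(1+\delta)\alpha_\delta)$, and give $n$ miners cost
$c(1-(1+\delta)(1-\alpha_\delta)/n)$. Then $c^\dagger=c$, the equilibrium is
withholding-proof, and the first miner meets~\eqref{eq:margin} with
equality. Let $n\to\infty$.

(b) At $H=Q$ all margins lie in $[1/m,1]$. Hence $c^*\le1/Q$,
$c^\dagger=\infty$, and $\mu_i/(1+\delta)\le1/m\le\mu_i$. The profile is
therefore an equilibrium. Its shares are at most $\alpha_0$, so
Theorem~\ref{thm:main} for $H\le Q$ applies. \qed
\end{proof}

\noindent\textbf{Difficulty epochs.}
Under the epoch rule an attacker can create orphans during one epoch and
collect the raised reward throughout the next. This intermittent pattern is
known for the static reward~\cite{NRS,GPlag}. For a gentle peg it does not
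affect our bounds, but for a steep peg it succeeds below $\alpha_\delta$.
The proof is in the appendix.

\begin{theorem}\label{thm:epoch}
Consider \HM{} with $H>Q$ under the epoch rule.
\begin{itemize}
\item[(a)] If $\delta\le3/2$, no schedule is profitable under the hypotheses
of Theorem~\ref{thm:main}(b) or~(c).
\item[(b)] If $\delta\ge2$, the threshold is strictly less than
$\alpha_\delta$.
\item[(c)] For fixed $\gamma$, $H$ and $Q$, the threshold is
$(1+o(1))\ln(2-\gamma)/\delta$ as $\delta\to\infty$.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:discussion}
Under a static reward a miner's equilibrium share equals its margin, so
selfish mining can be described as a problem of large miners. A peg
separates the two quantities. It can make every share small, but away from
its kinks Theorem~\ref{thm:all} still limits the margins. At $\gamma=1/2$, a
miner who keeps half of its revenue as profit has a profitable attack there,
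however small its share.

\smallskip
\noindent\textbf{Choosing the parameters.}
In~\cite{KR}, $Q$ is viewed as a lower bound on the hashrate needed for
security, which the system may outgrow. Our results favor keeping the
equilibrium at $H=Q$. There the peg discourages expansion, while orphans
cannot raise the reward. The price is a hashrate that does not respond to
the value of the coin, and a choice among several equilibria, not all of
which need be withholding-proof. A system that runs above $Q$ with a steep
peg should prefer a moving average to epochs.

\smallskip
\noindent\textbf{Limits of the model.}
We take the separation between fast block races and a slow difficulty as
part of the model. We ignore fees, delays and false timestamps. A miner
deviates either in its purchase or in its publication of blocks. Allowing
both at once only adds attacks, so it preserves our negative results, but
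our positive results do not cover it. A difficulty that counts reported
orphans removes the gain from withholding under a static
reward~\cite{GPres}. Such a rule is not consistent in our sense, and so is a
possible way around Theorem~\ref{thm:all}. We have not determined the exact
threshold of the peg when the condition on $\gamma$ in
Theorem~\ref{thm:main}(c) fails, or under the epoch rule for a fixed
$\delta>3/2$.

\section{Related work}\label{sec:related}
The investment game is due to Arnosti and Weinberg~\cite{AW}, and the pegged
reward and its equilibria to Kiffer and Rajaraman~\cite{KR}, who study
collusion and Sybil attacks but not withholding. Aronoff~\cite{Aronoff} also
proposes adjusting the reward in response to the difficulty. In proof of
stake, Buterin~\cite{Buterin} studies rewards that depend on total deposits,
and observes that an attacker can gain by discouraging other validators.

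Eyal and Sirer~\cite{ES} introduced selfish mining and the value $\alpha_0$.
Proposition~\ref{prop:attack} is their calculation, expressed in terms of
orphans. Bahrani and Weinberg~\cite{BW} thin out the attack to make it
undetectable, and also organize their analysis by contested heights.
Grunspan and P\'erez-Marco~\cite{GPprof} identify selfish mining as an
attack on the difficulty adjustment. Varying one's hashrate from epoch to
epoch is studied in~\cite{FKKP,GS}.

For the static reward, Sapirshtein, Sompolinsky and Zohar~\cite{SSZ} compute
near-optimal strategies. They observe numerically that the threshold agrees
with $\alpha_0$ for larger $\gamma$ and falls below it for small $\gamma$,
so Theorem~\ref{thm:main}(c) needs some condition on $\gamma$.
Lee~\cite{Lee} corrects and certifies their upper bounds on revenue. Kiayias
et al.~\cite{KKKT} prove analytic bounds on the threshold, and Sakurai,
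Nakai and Shudo~\cite{SNS} enclose it in certified intervals of width below
$10^{-3}$, in a model with two tie-breaking parameters. The static threshold
concerns only the share at which the least possible ratio $v/w$ crosses
$\alpha$. A peg requires this ratio at smaller shares as well, and
Proposition~\ref{prop:orphans} gives it in closed form throughout the
range~\eqref{eq:cond}.

Bahrani, Neuder and Weinberg~\cite{BNW} analyze cutoff strategies under
stochastic rewards such as fees. Shibuya et al.~\cite{Shibuya} let honest
hashrate leave in response to an attack. In our setting no miner has to
leave, since the attacker moves the reward by moving the measurement.

\begin{thebibliography}{99}
\bibitem{AW} Arnosti, N., Weinberg, S.M.: Bitcoin: A natural oligopoly. In:
ITCS (2019)
\bibitem{Aronoff} Aronoff, D.: Targeted Nakamoto: A Bitcoin protocol to
balance network security and carbon emissions. arXiv:2405.15089 (2024)
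\bibitem{BNW} Bahrani, M., Neuder, M., Weinberg, S.M.: Selfish mining under
general stochastic rewards. In: AFT (2025)
\bibitem{BW} Bahrani, M., Weinberg, S.M.: Undetectable selfish mining.
arXiv:2309.06847 (2023)
\bibitem{Buterin} Buterin, V.: Discouragement attacks. Manuscript (2018)
\bibitem{ES} Eyal, I., Sirer, E.G.: Majority is not enough: Bitcoin mining
is vulnerable. In: Financial Cryptography (2014)
\bibitem{FKKP} Fiat, A., Karlin, A., Koutsoupias, E., Papadimitriou, C.:
Energy equilibria in proof-of-work mining. In: EC (2019)
\bibitem{GS} Goren, G., Spiegelman, A.: Mind the mining. In: EC (2019)
\bibitem{GPprof} Grunspan, C., P\'erez-Marco, R.: On profitability of
selfish mining. arXiv:1805.08281 (2018)
\bibitem{GPlag} Grunspan, C., P\'erez-Marco, R.: Profit lag and alternate
network mining. arXiv:2010.02671 (2020)
\bibitem{GPres} Grunspan, C., P\'erez-Marco, R.: Block withholding
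resilience. arXiv:2211.07270 (2022)
\bibitem{KKKT} Kiayias, A., Koutsoupias, E., Kyropoulou, M., Tselekounis,
Y.: Blockchain mining games. In: EC (2016)
\bibitem{KR} Kiffer, L., Rajaraman, R.: HaPPY-Mine: Designing a mining
reward function. In: Financial Cryptography (2021). arXiv:2103.12229
\bibitem{Lee} Lee, S.: Revisiting optimal selfish mining: Revenue bounds and
optimal stationary policies. arXiv:2612.24760 (2026)
\bibitem{NRS} Negy, K.A., Rizun, P.R., Sirer, E.G.: Selfish mining
re-examined. In: Financial Cryptography (2020)
\bibitem{SNS} Sakurai, A., Nakai, T., Shudo, K.: Near-tight theoretical
bounds for incentive compatibility in Bitcoin mining. arXiv:2607.24415
(2026)
\bibitem{SSZ} Sapirshtein, A., Sompolinsky, Y., Zohar, A.: Optimal selfish
mining strategies in Bitcoin. In: Financial Cryptography (2016)
\bibitem{Shibuya} Shibuya, Y., Yamamoto, G., Kojima, F., Shi, E., Matsuo,
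S., Laszka, A.: Selfish mining attacks exacerbated by elastic hash supply.
arXiv:2103.08007 (2021)
\end{thebibliography}

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\subsection{Proof of Theorem~\ref{thm:epoch}}

\noindent\textbf{The gain in one epoch.}
Consider an epoch with difficulty $zH$. Let $(v,w)\in\F$ be the time average
of the schedule over the epoch, and put $y=1-w$. The epoch lasts $Bz/y$, and
the next difficulty is $yH$. So $z$ and $y$ always lie in $[1-\alpha,1]$,
and every epoch lasts between $B/2$ and $2B$.

The attacker earns $B(\alpha-v)r(zH)/y$ in this epoch. Honest mining would
earn $B\alpha r(H)z/y$ in the same time. Suppose that $v\ge k\alpha w$, and
let $\phi(z)=z^{-\delta}-z$. In units of $B\alpha r(H)$, the gain is at most
\begin{equation}\label{eq:G}
G_k(z,y)=z^{-\delta}\,\frac{1-k(1-y)}{y}-\frac zy
=\phi(z)-\Big(\frac1y-1\Big)\big((k-1)z^{-\delta}+z\big),
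\end{equation}
with equality if $v=k\alpha w$ and $zH\ge Q$. Define
\[
f_k(y)=k(1-y)+y^2-y^{1-\delta}.
\]
Then $f_k(1)=0$, $f_k'(1)=1+\delta-k$ and
$f_k''(y)=2-\delta(\delta-1)y^{-1-\delta}$. We obtain two tests.

\smallskip
\noindent\emph{Safety test.}
Suppose that $\delta\ge1$, $k\ge2$, $v\ge k\alpha w$ on $\F$, and $f_k\ge0$
on $[1-\alpha,1]$. Then $(k-1)z^{-\delta}+z\ge(k-2)+1/z+z\ge k$, so
\[
G_k(z,y)\le\phi(z)-\phi(y)-f_k(y)/y\le\phi(z)-\phi(y).
\]
The $y$ of one epoch is the $z$ of the next, so these bounds telescope. The
total gain is bounded above, and no schedule is profitable.

\smallskip
\noindent\emph{Attack test.}
Let $k=\lambda/\alpha$. Suppose that $f_k(y)<0$ for some $y<1$ with
$1-y\le\alpha/(1+2\alpha)$ and $yH\ge Q$. Alternate an epoch of diluted
selfish mining at rate $w=1-y$ with an honest epoch. Each pair of epochs
gains $G_k(1,y)+G_k(y,1)=-f_k(y)/y>0$, so this schedule is profitable.

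\smallskip
\noindent\textbf{Part (a).}
By~\eqref{eq:key} we may take $k=1+\delta$. First let $\delta\le1$. Then
$1\le z^{-\delta}\le1+\delta(1/z-1)$ and $z/y\ge1+\ln z-\ln y$. Hence
\[
G_k(z,y)=z^{-\delta}-\delta\Big(\frac1y-1\Big)z^{-\delta}-\frac zy
\le\Big(\frac\delta z-\ln z\Big)-\Big(\frac\delta y-\ln y\Big),
\]
which again telescopes.

Now let $1\le\delta\le3/2$. Since $\alpha\le\alpha_\delta\le1/4$, on
$[1-\alpha,1]$ we have $f_k''\ge2-\frac34(4/3)^{5/2}>0$. Together with
$f_k(1)=f_k'(1)=0$, this gives $f_k\ge0$ there. The safety test applies.

\smallskip
\noindent\textbf{Part (b).}
At $\alpha=\alpha_\delta$ we have $k=\lambda/\alpha=1+\delta$, so
$f_k(1)=f_k'(1)=0$. For $\delta\ge2$ we have $f_k''<0$ on $(0,1)$, and hence
$f_k<0$ there. Fix $y<1$ with $1-y<\alpha_\delta/(1+2\alpha_\delta)$ and
$yH\ge Q$. By continuity, the attack test holds with this $y$ for all
$\alpha$ slightly below $\alpha_\delta$.

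\smallskip
\noindent\textbf{Part (c).}
Fix $0<x<\ln(2-\gamma)$ and let $\alpha\le x/\delta$. Put
$\ell=(1-\rho^3)\lambda$ and $k=\ell/\alpha$, so that $v\ge k\alpha w$ on
$\F$ by Proposition~\ref{prop:orphans}. As $\delta\to\infty$ we have,
uniformly in $\alpha$, that $\ell\to1-\gamma$, $k\to\infty$ and
\[
f_k(1-\alpha)=\ell+(1-\alpha)^2-(1-\alpha)^{1-\delta}
\ge2-\gamma-e^x-o(1)>0 .
\]
For $\delta\ge2$ the function $f_k$ is concave on $(0,1]$ and vanishes at
$1$. So it is nonnegative on $[1-\alpha,1]$, and the safety test applies.

Conversely, fix $x>\ln(2-\gamma)$. Take $\alpha=x/\delta$,
$k=\lambda/\alpha$ and $y=1-\alpha/(1+2\alpha)$. For large $\delta$ we have
$yH\ge Q$, and
\[
f_k(y)=\frac{\lambda}{1+2\alpha}+y^2-y^{1-\delta}
\longrightarrow2-\gamma-e^x<0 .
\]
The attack test applies. Thus $\delta$ times the threshold tends to
$\ln(2-\gamma)$. \qed

\end{document}
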